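# Optimal Error Exponents of Binary Classification for Large-Alphabet Sources with Hidden Subclasses

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the classification of a test sequence between two unknown sources, each a mixture of at most $s$ memoryless subclasses. Each source supplies $M$ training sequences of length $N$, and the subclass is disclosed for only $M_0$ of them. The subclasses are arbitrary distributions on $k$ letters, and those of different sources are at $\ell_1$ distance at least $\delta$. We show that the maximum error exponent has a threshold at $MN^2\delta^4\asymp k^2/\min\{k,\max\{MN,n\}\}$, where $n$ is the test length. On both sides of the threshold we determine the exponent up to constant factors, simultaneously in $k,\delta,M,M_0,N$ and $n$. Below it, sequences without subclass labels serve only to locate frequent letters. Above it, they overcome the size of the alphabet as well as labeled sequences do. As a consequence, we find the amount of training needed without subclass labels, with no logarithmic gap. The results hold both for the minimax error and under Gutman's universal constraint on the type-I error.

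**Keywords:** binary classification; error exponent; hidden subclasses; large alphabet

## 1. Introduction

### 1.1. Background

In statistical classification, the candidate sources of a test sequence are known only through training sequences. Ziv [1] and Gutman [2] gave the problem its information-theoretic form, and Zhou et al. [3] found its second-order asymptotics. Kuramata and Yagi [4] observed that a realistic class is seldom a single memoryless source. Their example is a newspaper section containing articles on several topics. They modeled each class as a mixed memoryless source [5] and found the maximum error exponent.

Their analysis keeps the alphabet fixed while the sequences grow, and it assumes that the training data have been sorted by subclass. Both assumptions are doubtful for text. The vocabulary is larger than an article, and an archive usually records the section of an article but not its topic.

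These two difficulties interact. On a fixed alphabet, long sequences can be sorted by their types. On a large alphabet, two sequences from one subclass may have no letter in common. We therefore ask how reliably sources with multiple subclasses can be classified from such data, and how much the subclass labels are worth.

### 1.2. Contributions

We answer both questions up to constants that depend only on the number of subclasses and their minimum weight. Theorem 1 gives a classifier whose type-I error is small for all pairs of sources and whose type-II error is small for all separated pairs. Theorem 2 shows that its exponent has the optimal order, except possibly within a constant factor of a threshold. Three features of the answer have no counterpart in [4].

1. **The exponent jumps.** For fixed $\delta$, no labels and a long test sequence, multiplying $M$ by a constant can move the minimax error from a positive constant to $e^{-\Theta(M)}$.
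2. **Partial labeling does not lower the threshold.** Below it, unlabeled sequences do not add to the effective training length, however many labeled sequences accompany them.
3. **A longer test sequence may not help.** For fixed $\delta$ and no labels, the largest admissible alphabet has order $MN^{3/2}$ throughout $N\le n\le MN$. With labels, it has order $MN\sqrt n$.

Corollary 1 gives the resulting sample complexity without labels. The results cover alphabets much larger than the entire training set, where no subclass distribution can be estimated.

### 1.3. Related Work

For sources without subclasses, large-alphabet classification was studied by Kelly et al. [6] and Huang and Meyn [7]. Gerber and Polyanskiy [8] and Gerber, Han and Polyanskiy [9] determined its minimax sample complexity, the latter for every error probability. These are the closest earlier results, and our fully labeled case is essentially theirs. We take from [9] the idea of learning two candidate separating sets. Our Lemma 2 combines it with letter splitting [10], and thereby avoids the $\log k$ loss that the separating sets of [9] incur for long test sequences.

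Kumar, Pote and Scarlett [11,12] treat unequal training lengths and the recovery of a partition of distributions into two separated clusters. In our problem the subclasses of one source need not be separated, and classification can succeed when their partition cannot be recovered. For nearly uniform distributions, the scale $MN^2\delta^4\asymp k$ corresponds to the detection threshold of the bipartite block model [13].

Rabani et al. [14] learn mixtures from $k\,\mathrm{polylog}\,k$ sequences of the minimal length $2s-1$. The power $2s-1$ also governs the estimation of finite mixtures [15,16]. For short training sequences we use a subspace estimate followed by one-dimensional moments, a plan used in [14,17].

The relative value of labeled and unlabeled data was studied by Castelli and Cover [18]. For mixtures of two Gaussians, Ţifrea et al. [19] showed that combining the two kinds does not improve on the better of the separate rates. Our converse uses paired perturbations [20] and masking by frequent letters [10,21].

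### 1.4. Organization

Section 2 formulates the problem. Section 3 states and proves the main theorems, with four lemmas deferred to the appendices. Section 4 derives the sample complexity without labels, Section 5 calculates the largest admissible alphabet, and Section 6 concludes.

## 2. Problem Formulation

### 2.1. Notation

The alphabet $\mathcal X$ has $k\ge2$ letters, $[m]=\{1,\dots,m\}$, and logarithms are natural. The type of a sequence is its empirical distribution. For $P,u\in\mathbb R^{\mathcal X}$ we write $Pu=\sum_xP(x)u(x)$. For distributions $P,Q$ and $u:\mathcal X\to[0,1]$, let
$$\rho_u(P,Q)=\big|\sqrt{Pu}-\sqrt{Qu}\big|.$$

We fix an integer $s\ge2$ and a number $v\in(0,1/s)$. Constants are positive and depend only on $(s,v)$. The constants $c$ and $C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

### 2.2. Source with Multiple Subclasses

A source is a family $P=\{P^i,w(i)\}_{i\in[s']}$ with $1\le s'\le s$. Each $P^i$ is a distribution on $\mathcal X$, and the weights satisfy $w(i)\ge v$ and $\sum_iw(i)=1$. The source draws one subclass index for each sequence, so that
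$$P(x_1,\dots,x_m)=\sum_iw(i)\prod_{l=1}^mP^i(x_l).$$
As in [4], subclasses of the same source may be close or equal. A pair $\mathbf P=(P_1,P_2)$ is *$\delta$-separated* if $\|P_1^i-P_2^j\|_1\ge\delta$ for all $i,j$, where $0<\delta\le1$.

### 2.3. System Model

In the learning phase, each source supplies $M\ge1$ independent sequences of length $N\ge2$. The source of every training sequence is known. The first $M_0\in\{0,\dots,M\}$ sequences of each source are *labeled*, meaning that their subclass indices are also known. Put
$$T=MN,\qquad T_0=M_0N.$$

In the classification phase, one source emits an independent test sequence of length $n\ge1$. A test $\phi$ sees all the data and outputs 1 or 2. It may randomize and may depend on $k,s,v,\delta$. It knows neither the subclass distributions nor their weights.

### 2.4. Maximum Error Exponent

Let $\beta_\theta(\phi|\mathbf P)$ be the error probability when the test sequence comes from $P_\theta$. Since all lengths vary freely, we do not normalize exponents by $n$.

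**Definition 1** (Maximum universal type-I exponent). For $\epsilon\in(0,1)$,
$$\hat\lambda(\epsilon)=-\log\inf\Big\{\sup_{\text{all }\mathbf P}\beta_1(\phi|\mathbf P)\ :\ \sup_{\delta\text{-separated }\mathbf P}\beta_2(\phi|\mathbf P)\le\epsilon\Big\}.$$

**Definition 2** (Minimax exponent).
$$\lambda^*=-\log\inf_\phi\ \sup_{\delta\text{-separated }\mathbf P}\max\{\beta_1(\phi|\mathbf P),\beta_2(\phi|\mathbf P)\}.$$

Definition 1 is the criterion of [3,4], with the type-II constraint imposed uniformly over separated pairs.

## 3. Main Result

### 3.1. A Test to Achieve Maximum Error Exponent

Define
$$h=\min\{k,\max\{T,n\}\},\qquad K=\frac{k^2}{h},\qquad d=\frac{MN^2\delta^4}{K}.\tag{1}$$
The number $K\ge k$ acts as an effective alphabet size. Let $\eta=\min\{1,N\delta^2\}$. Let $\eta_*=\eta^{2s-1}$ if $N\ge2s-1$, and $\eta_*=0$ otherwise. For an effective training length $\tau$, set
$$E(\tau)=\min\Big\{n\delta^2,\ \ \frac{\tau\min\{\tau,n\}\,\delta^4}{K},\ \ M_0\eta+M\eta_*\Big\}.\tag{2}$$

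**Theorem 1.** *There is a constant $A$ with the following property. Put $E_-=E(T)$ if $d\ge A$, and $E_-=E(T_0)$ otherwise. Then some test $\phi$ satisfies*
$$\beta_1(\phi|\mathbf P)\le Ce^{-cE_-}\quad\text{for all }\mathbf P,$$
$$\beta_2(\phi|\mathbf P)\le Ce^{-cE_-}\quad\text{for all }\delta\text{-separated }\mathbf P.$$

### 3.2. Order of the Maximum Error Exponent

**Theorem 2.** *There are constants $a<A$ and $\delta_0$ such that the following holds for $\delta\le\delta_0$. Put $E_+=E(T_0)$ if $d\le a$, and $E_+=E(T)$ otherwise. Then*
$$cE_--C\le\lambda^*\le C(1+E_+),\tag{3}$$
$$cE_--\log\frac C\epsilon\le\hat\lambda(\epsilon)\le\frac{C(1+E_+)}{1-\epsilon}.\tag{4}$$
*In particular,*
$$1+\lambda^*\asymp\begin{cases}1+E(T_0),&d\le a,\\ 1+E(T),&d\ge A.\end{cases}$$
*The same holds for $\hat\lambda(\epsilon)$, with constants that also depend on $\epsilon$.*

**Remark 1.** The first term of (2) is the exponent for known sources. The second is the cost of the alphabet, and the third is the cost of resolving the subclasses. If $M_0=M$, then $E_-=E_+$ for every $d$ and the third term has order $\min\{M,T\delta^2\}$. This agrees with [9], apart from the term $M$, which accounts for a subclass being absent from the training data.

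**Remark 2.** Multiplying $M$ by $b\ge1$ multiplies $d$ by at least $b$. Hence the window $a<d<A$ spans only a constant factor in $M$. For $M_0=0$, fixed $\delta$, $N\ge2s-1$ and $n\ge T$, the exponent passes from $O(1)$ to order $M$ across this window.

### 3.3. Proof of Theorems 1 and 2

#### 3.3.1. Achievability Part

Theorem 1 implies the lower bound in (3). It also implies the lower bound in (4): either its test has $\beta_2\le\epsilon$, or that bound is negative.

To prove Theorem 1, we construct three tests. For each we may assume that the claimed exponent exceeds any given constant, since otherwise it suffices to enlarge $C$. Put
$$\Gamma(\tau)=\delta^2\min\{1,\tau\delta^2/K\}.$$

**Lemma 1.** *If $\hat P$ is the type of $m$ independent letters from $P$ and $u:\mathcal X\to[0,1]$, then $\Pr\{\rho_u(\hat P,P)\ge z\}\le2e^{-mz^2}$.*

**Proof.** Apply the relative-entropy form of Hoeffding's inequality [22] to each tail. The binary relative entropy between $p$ and $q$ is at least $(\sqrt p-\sqrt q)^2$. ∎

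An *auxiliary sample for $Q$* is a finite family of independent elements of $\mathcal X\cup\{\text{blank}\}$, not necessarily identically distributed, with two properties. The expected number of nonblank elements is at most $k$, and the expected count of each $x$ is at least $vhQ(x)/6$.

**Lemma 2.** *Let $1\le m\le T$. There is a randomized procedure that maps three samples to two functions $u_\pm:\mathcal X\to[0,1]$ and has the following property. Suppose that the samples are independent and consist of $m$ i.i.d. letters from $P$, $m$ i.i.d. letters from $Q$, and an auxiliary sample for $Q$. If $\|P-Q\|_1\ge\delta$, then with probability at least $1-Ce^{-cm\Gamma(m)}$,*
$$\max_\pm\rho_{u_\pm}(P,Q)^2\ge c\,\Gamma(m).$$

**Proof.** See Appendix A. ∎

**Preparation.** Let $M'=M_0$ for Test A, and $M'=M$ for Tests B and C. Put $R=\lfloor M'/3\rfloor$ and $T'=M'N$. In each class, the first $R$ sequences form group I, the next $R$ form group II, and all remaining sequences form group III.

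Call a group *balanced* if each subclass of its source makes up at least a fraction $v/2$ of it. All groups are balanced except with probability $Ce^{-cM'}$. We condition on all subclass indices, including that of the test sequence, and assume balance. Let $Q$ be the subclass distribution of the test sequence.

For Tests A and B we form an auxiliary sample as follows. If $n\ge T$, take the first $\lceil h/2\rceil$ test letters. If $n<T$, retain each letter of group III of class 2 independently with probability $h/T$. When the test sequence comes from class 2, this is an auxiliary sample for $Q$. Let $\hat Q$ be the type of the last $\lfloor n/2\rfloor$ test letters.

We apply the procedure of Lemma 2 to pairs of sets, each consisting of $\lceil vR/2\rceil$ sequences of group I, one set from each class. Test A uses one set for each label, consisting of sequences with that label. Test B uses all such sets, regardless of labels. Let $\mathcal F$ be the list of outputs.

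In both cases, for every $(i,j)$, some input consists of $m\ge cT'$ letters from $P_1^i$ and $m$ letters from $P_2^j$. Put $\gamma^2=c_0\Gamma(T')$ with a small constant $c_0$. If $\mathbf P$ is separated and $Q$ belongs to class 2, then, except with probability $Ce^{-cT'\Gamma(T')}$,
$$\text{for every }i\text{ there is }u\in\mathcal F\text{ with }\rho_u(P_1^i,Q)\ge\gamma.\tag{5}$$
The list $\mathcal F$, group II and $\hat Q$ are independent.

**Test A (labeled sequences).** Let $\hat P^i$ be the pooled type of the class-1 sequences in group II with label $i$. Output 1 if and only if some $i$ satisfies $\rho_u(\hat P^i,\hat Q)\le\gamma/2$ for all $u\in\mathcal F$.

Here $|\mathcal F|\le2s^2$. By Lemma 1, all the distances $\rho_u(\hat P^i,P_1^i)$ and $\rho_u(\hat Q,Q)$ are at most $\gamma/5$, except with probability $Ce^{-c\min\{T_0,n\}\gamma^2}$. The decision is then correct under class 1, without any separation assumption. It is correct under class 2 if (5) also holds. Thus Test A attains the exponent
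$$E_A=\min\Big\{n\delta^2,\ \frac{T_0\min\{T_0,n\}\delta^4}K,\ M_0\eta\Big\}.\tag{6}$$

**Test B (long unlabeled sequences).** Assume that $N\Gamma(T)=\min\{N\delta^2,d\}\ge A_1$, where $A_1\ge1$ is a large constant. Now $|\mathcal F|\le2\cdot4^R$. The test sequence may be too short for a union bound over this list, so we first shorten the list.

Call a sequence in group II *$u$-atypical* if its type is at $\rho_u$-distance more than $\gamma/10$ from its subclass distribution. By Lemma 1, this has probability at most $\pi=2e^{-c_0A_1/100}$. Put $\zeta=v^4/200$. The probability that some $u\in\mathcal F$ has more than $\zeta R$ atypical sequences, among the $2R$ of both classes, is at most
$$2\cdot4^R\cdot2^{2R}\pi^{\zeta R}\le2e^{-R}$$
once $A_1$ is large enough. This fixes $A_1$. Assume that no such $u$ exists.

Consider the $R^2$ pairs consisting of one group-II sequence from each class. Say that $u$ *covers* a pair if the two types are at $\rho_u$-distance at least $0.8\gamma$. Start with $\mathcal G=\emptyset$. As long as some $u\in\mathcal F$ covers at least $v^2R^2/16$ pairs not yet covered by $\mathcal G$, add it to $\mathcal G$. At the end $|\mathcal G|\le16/v^2$. We claim that, for all $i,j$,
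$$\max_{u\in\mathcal F}\rho_u(P_1^i,P_2^j)\ge\gamma\quad\Longrightarrow\quad\max_{u\in\mathcal G}\rho_u(P_1^i,P_2^j)\ge0.6\gamma.\tag{7}$$

Let $u$ attain the maximum on the left. At least $v^2R^2/4$ pairs have subclass indices $(i,j)$. At most $(17/v^2)\zeta R^2<v^2R^2/8$ of them contain a sequence that is atypical for a member of $\mathcal G\cup\{u\}$. The others number more than $v^2R^2/8$ and are all covered by $u$. By the stopping rule, one of them is covered by a member of $\mathcal G$. The triangle inequality gives (7).

Output 1 if and only if at least $vR/4$ class-1 sequences in group II have a type $\hat P$ with $\rho_u(\hat P,\hat Q)\le0.3\gamma$ for all $u\in\mathcal G$.

Since $\mathcal G$ is independent of $\hat Q$, we have $\rho_u(\hat Q,Q)\le\gamma/10$ for all $u\in\mathcal G$, except with probability $Ce^{-cn\gamma^2}$. Fewer than $vR/4$ sequences are atypical for some member of $\mathcal G$. Call the others typical. Under class 1, every typical sequence from the subclass $Q$ meets the condition, so the output is 1. Under class 2, (5) and (7) put every typical class-1 sequence at distance at least $0.4\gamma$ from $\hat Q$ for some $u\in\mathcal G$, so the output is 2.

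As $T\Gamma(T)\ge M$, Test B attains the exponent $\min\{M,n\Gamma(T)\}\ge E(T)/2$.

**Test C (short unlabeled sequences).** When $N\delta^2<A_1$, individual sequences cannot in general be assigned to subclasses. We use two lemmas instead.

**Lemma 3.** *There are constants $C_1\ge1$ and $c_1\le1$ such that the following holds when $M\eta^2\ge C_1k$. From a balanced group of $R$ sequences of each class, one can compute without labels a list of at most $C$ functions $u:\mathcal X\to[0,1]$. If $\mathbf P$ is separated, then with probability at least $1-Ce^{-cM\eta^2}$ the list contains, for every $j$, a function with $\min_i|P_1^iu-P_2^ju|\ge c_1\delta$.*

**Proof.** See Appendix B. ∎

**Lemma 4.** *Let $N\ge2s-1$ and $N\delta^2<A_1$, and fix $u:\mathcal X\to[0,1]$. There is a rule, using the test sequence and a balanced group of $R$ class-1 sequences without labels, that accepts if $Qu=P_1^iu$ for some $i$ and rejects if $\min_i|P_1^iu-Qu|\ge c_1\delta$. Its error probability in either case is at most $C\exp(-c\min\{n\delta^2,M\eta^{2s-1}\})$.*

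**Proof.** See Appendix C. ∎

Assume that $M\eta^2\ge C_1k$, and compute the list of Lemma 3 from group II. If $M\eta_*>M_0\eta$, apply Lemma 4 to group I for each listed $u$.

Otherwise, use the labeled sequences of group I. There are at least $M_0/4$ of them, and they are balanced except with probability $Ce^{-cM_0}$. Estimate each $P_1^iu$ and $Qu$ by empirical means. Accept if one of the former estimates is within $c_1\delta/2$ of the latter. By Hoeffding's inequality, this solves the problem of Lemma 4 with exponent $\min\{n\delta^2,M_0\eta\}$.

Output 1 if and only if every listed $u$ leads to acceptance. The type-I bound uses only the size of the list, so it needs no separation. Test C attains the exponent
$$\min\{n\delta^2,\ M\eta^2,\ M_0\eta+M\eta_*\}.\tag{8}$$

**Choice of the test.** Put $A=C_1A_1^2$.

*Case 1: $d<A$.* We use Test A. By (6), it suffices to show that $E(T_0)\le CM_0\eta$.

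- If $\eta=1$, then $E(T_0)\le T_0^2\delta^4/K\le M_0d\le AM_0$.
- If $\eta<1$ and $T_0\delta^2\le K$, then $E(T_0)\le T_0^2\delta^4/K\le T_0\delta^2=M_0\eta$.
- If $\eta<1$ and $T_0\delta^2>K$, then $M\eta_*\le M\eta^2=dK\le AM_0\eta$.

*Case 2: $d\ge A$ and $N\delta^2\ge A_1$.* We use Test B.

*Case 3: $d\ge A$ and $N\delta^2<A_1$.* Here $M\eta^2\ge dK/A_1^2\ge C_1K\ge C_1k$. If $M_0\eta\le M\eta^2$, then (8) is at least $E(T)/2$, and we use Test C. Otherwise $T_0\delta^2\ge M_0\eta>K$. Then $E_A=\min\{n\delta^2,M_0\eta\}\ge E(T)/2$, and we use Test A.

This proves Theorem 1. ∎

#### 3.3.2. Converse Part

Let $\mathbb Q_\theta$ be the law of all observations when the pair of sources is drawn from a prior $\Pi_\theta$ and the test sequence comes from class $\theta$. Write $D=D(\mathbb Q_2\|\mathbb Q_1)$.

**Lemma 5.** *(i) If $\Pi_2$ is supported on separated pairs, then $\hat\lambda(\epsilon)\le(D+C)/(1-\epsilon)$.*

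*(ii) If both priors are supported on separated pairs, then*
$$\lambda^*\le C-2\log\int\sqrt{d\mathbb Q_1\,d\mathbb Q_2}\le C+D.$$

*Both statements remain true if the subclass of the test sequence is prescribed under $\mathbb Q_1$. In (ii), it may also be prescribed under $\mathbb Q_2$.*

**Proof.** If $\mathbb Q_2\{\phi=1\}\le\epsilon$, data processing gives $D\ge-(1-\epsilon)\log\mathbb Q_1\{\phi=2\}-\log2$. This proves (i). For (ii), the two error probabilities sum to at least $\frac12(\int\sqrt{d\mathbb Q_1d\mathbb Q_2})^2$, which is at least $\frac12e^{-D}$ by Jensen's inequality. Prescribing a subclass multiplies an error probability by at most $1/v$. ∎

We bound the exponents by each term of (2) in turn. Identify two letters with $\pm1$, and let $B_z(y)=(1+zy)/2$ on these letters.

**Step 1: the term $n\delta^2$.** Take the single-subclass sources $B_\delta$ and $B_0$ under both priors. Then $D\le Cn\delta^2$.

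**Step 2: the term $M_0\eta+M\eta_*$.** We first obtain a bound of order $M$. In this paragraph, a listed source has equal weights and its subclasses are indexed in the order shown.

For $\lambda^*$, use the pair $(\{B_1,B_0\},\{B_{-1}\})$ under class 1 and $(\{B_1\},\{B_{-1},B_0\})$ under class 2. In each case, with probability $2^{-M-1}$ all training sequences have index 1 and the test sequence comes from $B_0$. The conditional laws on these events coincide, so $\lambda^*\le(M+2)\log2$. For $\hat\lambda(\epsilon)$, use $(\{B_1,B_0\},\{B_0\})$ under class 1 and $(\{B_1\},\{B_0\})$ under class 2. Then $D\le(M+1)\log2$.

Next we match moments. Start from the uniform distribution on $s$ distinct points of $(-1,1)$ placed symmetrically about zero. At this point the map
$$(w,z)\longmapsto\Big(\sum_iw_iz_i^j\Big)_{j=0}^{2s-1}$$
has a nonsingular Jacobian, a confluent Vandermonde matrix with rescaled columns. Hence we can slightly change the moment of order $2s-1$ while keeping the others fixed. This gives a distribution $\mu$ with atoms $z_i\in(-1,1)$ and weights $w_i>v$.

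The distribution $\mu$ has mean zero. It agrees with its reflection $\bar\mu$ in all moments up to order $2s-2$, but $\mu\ne\bar\mu$. Therefore $\mu-\bar\mu$ has at least $2s$ atoms, and the two supports are disjoint. For a suitable constant $C_2\ge1$ and $\delta'=C_2\delta$, the sources
$$S=\{B_{\delta'z_i},w_i\},\qquad\bar S=\{B_{-\delta'z_i},w_i\}$$
are thus $\delta$-separated. Choose $\delta_0\le1/16$ so small that $\delta'\le1/2$ and $(2s-1)\delta'^2\le1$.

If $N\delta'^2>1$, then $\eta_*\ge c$, and the bound of order $M$ suffices. Suppose that $N\delta'^2\le1$. Let $p$ and $\bar p$ be the densities of an unlabeled sequence from $S$ and $\bar S$ with respect to the uniform law on $\{\pm1\}^N$. Parseval's identity gives
$$\|p-\bar p\|_2^2\le4\sum_{j=2s-1}^N\binom Nj\delta'^{2j}\le C\eta_*.$$
Jensen's inequality, the zero mean of $\mu$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ give $p\ge e^{-N\delta'^2}\ge1/e$. So an unlabeled sequence contributes at most $C\eta_*$ to the divergence. A labeled sequence contributes at most $C\eta$, because the two sources have the same weights. By symmetry, these bounds hold in both directions.

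Let the test sequence come from $B=B_{\delta'z_1}$. For $\lambda^*$, use $(S,\bar S)$ under class 1 and $(\bar S,S)$ under class 2. For $\hat\lambda(\epsilon)$, use $(S,\{B\})$ and $(\bar S,\{B\})$, respectively. In both cases $D\le C(M_0\eta+M\eta_*)$.

**Step 3: the alphabet term.** Put $M_1=M-M_0$. We show that, if
$$M_1N^2\delta^4/K\le a,\tag{9}$$
then both $\lambda^*$ and $(1-\epsilon)\hat\lambda(\epsilon)$ are at most $C(1+T_0\min\{T_0,n\}\delta^4/K)$. This covers $d\le a$. For arbitrary $d$, disclose all labels. This can only increase the exponents, makes (9) true, and replaces $T_0$ by $T$.

Let $m=2T+n$ and $k_1=\lfloor k/2\rfloor$. Identify $[k_1]\times\{\pm1\}$ with a subset of $\mathcal X$, and call the two coordinates of a letter its *cell* and its *sign*.

**Lemma 6.** *There are a random distribution $\omega$ on $[k_1]$ and a random vector $\sigma\in\{0,\pm1\}^{k_1}$ such that the distributions*
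$$Q_z(x,y)=\omega(x)\frac{1+16\delta z\sigma_xy}{2},\qquad z\in\{0,\pm1\},$$
*have the following properties.*

*(i) Almost surely, $\|Q_{\pm1}-Q_0\|_1\ge\delta$.*

*(ii) Let $\mathbf z\in\{0,\pm1\}^m$ be random and independent of $(\omega,\sigma)$, and let $\mathbf z'$ be an independent copy. Given $(\omega,\sigma,\mathbf z)$, draw independent letters $(X_e,Y_e)\sim Q_{z_e}$ for $e\in[m]$. Then*
$$m\log2-H(\mathbf Y|\mathbf X)\le\log4+\log\mathbb E\exp\big(C\delta^4\langle\mathbf z,\mathbf z'\rangle^2/K\big).$$

**Proof.** See Appendix D. ∎

Let $\mathbf z$ consist of $M_1$ constant blocks of length $N$ with independent uniform signs, followed by $j\le2T_0$ ones, followed by zeros. Denote the resulting value of $m\log2-H(\mathbf Y|\mathbf X)$ by $F(j)\ge0$.

We have $\langle\mathbf z,\mathbf z'\rangle=j+NU$, where $U$ is a sum of $M_1$ independent uniform signs. Now $(j+NU)^2\le2j^2+2N^2U^2$, and $\mathbb Ee^{\alpha U^2}\le(1-2\alpha M_1)^{-1/2}$ for $0\le2\alpha M_1<1$. For a small enough constant $a$, condition (9) therefore gives
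$$F(j)\le C+Cj^2\delta^4/K.\tag{10}$$

Moreover, $F$ is convex. Indeed, $F(j+1)-F(j)$ equals $\log2$ minus the conditional entropy of the sign of the $(j+1)$-th letter from $Q_1$. The conditioning is on all cells, the signs of the $M_1$ blocks, and the preceding $j$ signs. Dropping the last of these signs cannot decrease the entropy. By exchangeability, it yields the entropy in the preceding increment.

Let $S^\pm=\{Q_1,Q_{-1}\}$ and $S^0=\{Q_0,Q_0\}$, both with equal weights. The cells and the disclosed labels have the same law for these two sources. Reversing the signs of every labeled sequence with index 2 preserves the law of $S^0$. It turns the labeled data of $S^\pm$ into $T_0$ letters from $Q_1$.

*Suppose that $n\le T_0$.* Use the pair $(S^0,S^\pm)$ under both classes. If the test sequence comes from $Q_1$, the chain rule shows that the divergence from $\mathbb Q_1$ is $F(T_0+n)-F(T_0)$. Reversing the test signs gives the same value for $Q_{-1}$. By convexity of the divergence and of $F$, and by (10),
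$$D\le F(T_0+n)-F(T_0)\le\frac n{T_0}F(2T_0)\le C+\frac{CnT_0\delta^4}{K}.$$
Both parts of Lemma 5 apply.

*Suppose that $n>T_0$.* Under class 2, use $(S^\pm,S^0)$. For $\hat\lambda(\epsilon)$, use $(S^0,S^0)$ under class 1. Then $D=F(T_0)$.

For $\lambda^*$, use $(S^0,S^\pm)$ under class 1. Condition on the cells and the disclosed labels. With respect to uniform signs, $\mathbb Q_2$ has a density $f_1$ that depends only on the class-1 training signs. Likewise, $\mathbb Q_1$ has a density $f_2$ that depends only on the class-2 training signs. Two applications of Jensen's inequality give
$$\int\sqrt{d\mathbb Q_1d\mathbb Q_2}=\mathbb E\Big[\int\!\sqrt{f_1}\int\!\sqrt{f_2}\Big]\ge\exp\Big(-\frac12\sum_{\theta=1}^2\mathbb E\!\int f_\theta\log f_\theta\Big)=e^{-F(T_0)}.$$
Lemma 5 and (10) give the required bounds. Steps 1–3 together prove the upper bounds in (3) and (4). ∎

## 4. Sample Complexity without Subclass Labels

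The window in Theorem 2 disappears when the result is expressed as an amount of training data.

**Corollary 1.** *Let $M_0=0$, $N\ge2s-1$ and $\delta\le\delta_0$, and let $\ell$ exceed a sufficiently large constant. Let $T^*$ be the least value of $MN$ for which $\lambda^*\ge\ell$. If $n\le c\ell/\delta^2$, then $T^*=\infty$. If $n\ge C\ell/\delta^2$, then, with $\nu=\min\{N,n/\ell\}$,*
$$T^*\asymp\frac{N\ell}{\min\{1,N\delta^2\}^{2s-1}}+\frac{k}{\nu\delta^4}+\min\Big\{\frac{k}{\sqrt\nu\,\delta^2},\ \frac{k^2}{\nu n\delta^4}\Big\}.\tag{11}$$

**Proof.** Since $E(T_0)=0$, Theorem 2 shows that $\lambda^*\ge\ell$ forces $d>a$ and $E(T)\ge c\ell$. Hence
$$n\delta^2\ge c\ell,\qquad M\eta^{2s-1}\ge c\ell,\qquad T\nu\delta^4\ge cK.$$
Conversely, suppose that these inequalities hold with a large constant in place of $c$. Then $d\ge A$. Since $T^2\delta^4/K=Md\ge M$, the value $E(T)$ is a large multiple of $\ell$, and so $\lambda^*\ge\ell$. Substituting (1) and solving for $T$ gives (11). ∎

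## 5. Calculation of the Largest Admissible Alphabet

Fix $\delta\le\delta_0$, let $N\ge2s-1$, and let $M,n\to\infty$. Put $W=T\min\{T,n\}$ if $M_0=M$, and $W=T\min\{N,n\}$ if $M_0=0$. By Theorem 2, the minimax error tends to zero if $W/K\to\infty$, and stays bounded away from zero if $W/K\to0$. The critical alphabet size therefore has order $\min\{W,\sqrt{W\max\{T,n\}}\}$, which takes the following values.

| Test length | All subclass labels | No subclass labels |
|---|---|---|
| $n\le N$ | $T\sqrt n$ | $T\sqrt n$ |
| $N\le n\le T$ | $T\sqrt n$ | $T\sqrt N$ |
| $T\le n\le NT$ | $T\sqrt n$ | $\sqrt{NTn}$ |
| $NT\le n\le T^2$ | $T\sqrt n$ | $NT$ |
| $n\ge T^2$ | $T^2$ | $NT$ |

Labels do not change the order of the admissible alphabet when the test sequence is no longer than a training sequence. At the other extreme, let $N$ be bounded and $n\ge k$. Then the critical training length has order $\sqrt k$ with labels and order $k$ without them.

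## 6. Conclusions

We located the threshold at which training sequences with hidden subclasses become effective, and determined the order of the maximum error exponent on both sides of it. The result holds for arbitrary subclass distributions and any number of disclosed labels. Away from the threshold, it also shows that the universal type-I constraint of [2–4] does not change the order of the worst-case exponent.

The constants depend on $s$ and $v$ and have not been optimized, so the case of a growing number of subclasses remains open. So does the behavior inside the window $a<d<A$. Tests B and C use exhaustive search, and we do not claim that they run in polynomial time.

## Appendix A

**Proof of Lemma 2.** We may assume that $m\ge2$.

Suppose first that $m\delta^2\ge256k$. Apply Hoeffding's inequality and a union bound over the $2^k$ sign functions. Except with probability $2e^{-m\delta^2/256}$, the types $\hat P,\hat Q$ are within $\delta/8$ of $P,Q$ in $\ell_1$. Then $u_+=u_-=\mathbf 1\{\hat P>\hat Q\}$ satisfies $(P-Q)u_+\ge\delta/4$, so $\rho_{u_+}(P,Q)\ge\delta/8$.

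Now suppose that $m\delta^2<256k$. Put $J=\lceil m/k\rceil$ and $t=m/(8J)$. Then
$$\tfrac1{16}\min\{m,k\}\le t\le\tfrac18\min\{m,k\},\qquad J\delta^2\le257,$$
and $h=k$ whenever $J\ge2$.

*Splitting the letters.* Let $Z_x$ count $x$ in the auxiliary sample and in the first $\lfloor m/2\rfloor$ letters of each of the other two samples. Split $x$ into $\ell_x=1+\lfloor Z_x/J\rfloor$ equally likely pieces. By Chernoff's bound, the auxiliary sample has at most $3Jk$ nonblank elements, except with probability $e^{-Jk}\le e^{-m}$. There are then at most $5k$ pieces. Put
$$\mu_x=t\big(P(x)+Q(x)\big)+\frac{vh}{6J}Q(x),\qquad\Delta_x=t|P(x)-Q(x)|.$$
We have $\mathbb EZ_x\ge J\mu_x$, $\Delta_x\le\mu_x$ and $\mu_x\ge chQ(x)$.

Let $I_x=\mathbf 1\{Z_x<J\mu_x/8\}$. If $I_x=0$, then $\mu_x\le8\ell_x$. Chernoff's bound gives $\mathbb EI_x\le e^{-J\mu_x/2}$. Occupancy counts of independent, possibly nonidentical, letters are negatively associated [23]. In particular, the mean of a product of nonnegative nonincreasing functions of distinct counts is at most the product of the means. Hence, for all $\alpha_x\ge0$,
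$$\mathbb E\exp\Big(\sum_x\alpha_xI_x\Big)\le\prod_x\Big(1+e^{-J\mu_x/2}(e^{\alpha_x}-1)\Big).\tag{A1}$$

Call $x$ *bad* if $I_x=1$ and $\mu_x>16$. Take $\alpha_x=\frac14J\Delta_x\mathbf 1\{\mu_x>16\}$ in (A1). Each factor is at most $\exp(e^{-4}\alpha_x)$. Since $\sum_x\Delta_x\ge t\delta$, Markov's inequality shows that bad letters carry at most half of this sum, except with probability $e^{-Jt\delta/10}=e^{-m\delta/80}$.

For a piece $y$ of $x$, put $p_y=tP(x)/\ell_x$ and $q_y=tQ(x)/\ell_x$. Outside the exceptional events,
$$\sum_{y:\ p_y+q_y\le16}|p_y-q_y|\ge t\delta/2.\tag{A2}$$

*Defining the functions.* From the unused letters of each of the two i.i.d. samples, cut $J$ blocks with independent Poisson$(t)$ lengths. Either total exceeds $m/2$ with probability at most $e^{-m/4}$, in which case we output zero functions. For the analysis we supply unlimited letters and add this probability to the error.

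Assign each letter to a uniformly random one of its pieces. Let $F_y$ be the number of $P$-blocks containing $y$ minus the number of $Q$-blocks containing $y$. Let $\varphi$ denote clipping to $[-\sqrt J,\sqrt J]$, and define
$$u_\pm(x)=\frac1{\ell_x\sqrt J}\sum_{y\text{ piece of }x}\max\{\pm\varphi(F_y),0\}.$$
Given $Z$, the variables $W_y=(p_y-q_y)\varphi(F_y)$ are independent, and
$$\sum_yW_y=t\sqrt J\,(P-Q)(u_+-u_-).$$

*An exponential moment.* Let $\psi(z)=z^2/(1+z)$, which is convex and increasing for $z\ge0$. We claim that, given $Z$, every piece satisfies $\mathbb Ee^{-W_y/2}\le1$, and that
$$\mathbb Ee^{-W_y/2}\le\exp\big(-c\,\psi(\sqrt J|p_y-q_y|)\big)\quad\text{if }p_y+q_y\le16.\tag{A3}$$

Drop the subscript. By symmetry assume that $\Delta=p-q>0$, and put $z=\sqrt J\Delta$. The variable $F$ is a sum of $J$ independent variables in $\{0,\pm1\}$. Each equals $1$ with probability $a_+=e^{-q}(1-e^{-p})$ and $-1$ with probability $a_-=e^{-p}(1-e^{-q})$.

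Write $\pi_j=\Pr\{F=j\}$. Since $a_+\ge e^\Delta a_-$, reversing all signs shows that $\pi_j\ge e^{j\Delta}\pi_{-j}$ for $j\ge1$. With $w_j=\Delta\varphi(j)\le j\Delta$, this gives $e^{w_j/2}\pi_{-j}\le\sqrt{\pi_j\pi_{-j}}\le(\pi_j+\pi_{-j})/2$. Therefore
$$1-\mathbb Ee^{-W/2}=\sum_{j\ge1}(1-e^{-w_j/2})(\pi_j-e^{w_j/2}\pi_{-j})\ge\frac12\sum_{j\ge1}(1-e^{-w_j/2})(\pi_j-\pi_{-j})\ge0.\tag{A4}$$

Now let $p\le16$. Then $b=a_+-a_-=e^{-q}-e^{-p}$ lies in $[e^{-16}\Delta,\Delta]$. If $z$ exceeds a large constant $z_0$, Hoeffding's inequality gives $\Pr\{F<\sqrt J\}\le e^{-cz^2}$. Since $|W|\le z$, with $W=z$ when $F\ge\sqrt J$,
$$\mathbb Ee^{-W/2}\le e^{-z/2}+e^{z/2-cz^2}\le e^{-z/4}.$$

If $z\le z_0$, consider the probability distribution $\nu_j=j(\pi_j-\pi_{-j})/(Jb)$ on $j\ge1$. Its second moment is
$$\frac{\mathbb EF^3}{Jb}\le1+3J+J^2b^2\le(4+z_0^2)J.$$
By Markov's inequality, $\sum_j\nu_j\varphi(j)/j\ge c$. Also $1-e^{-w_j/2}\ge cw_j$, because $w_j\le z_0$. So (A4) is at least $c\Delta Jb\ge cz^2$. This proves (A3).

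*The difference of the means.* Apply (A2) and Jensen's inequality over at most $5k$ pieces. The exponents in (A3) sum to at least
$$ck\,\psi\big(\sqrt Jt\delta/(10k)\big)\ge cJt^2\delta^2/k=:\Sigma.$$
Hence $\sum_yW_y\ge\Sigma$ except with probability $e^{-\Sigma/2}$. Here $\Sigma\ge cm\delta^2\min\{1,m/k\}\ge cm\Gamma(m)$. On this event, one function $u\in\{u_+,u_-\}$ satisfies
$$|Pu-Qu|\ge g:=c\sqrt J\,t\delta^2/k.\tag{A5}$$

*The size of the means.* Let $V_x$ count $x$ in the $2J$ blocks. These counts are independent of $Z$, and $\sum_xV_x\le m$ unless a total exceeded $m/2$. Since $u_\pm(x)\le\min\{1,V_x/\ell_x\}$,
$$Qu_\pm\le\frac Ch\Big(8m+\sum_{x:V_x\ge1}\mu_xI_x\Big).$$
Condition on $V$ and use (A1) with $\alpha_x=\frac12\mu_x\mathbf 1\{V_x\ge1\}$. The product is at most $2^m$, so the last sum exceeds $4m$ with probability at most $e^{-m}$. Otherwise $Qu_\pm\le\min\{1,Cm/h\}\le Ct/h$.

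Finally, $g\le Ct/h$. Together with (A5), this gives
$$\rho_u(P,Q)^2\ge\frac{g^2}{2(2Qu+g)}\ge\frac{cg^2h}{t}\ge\frac{cm\delta^4}{K}\ge c\,\Gamma(m).$$
The exceptional probabilities sum to at most $Ce^{-cm\Gamma(m)}$. ∎

## Appendix B

**Proof of Lemma 3.** Index the $2R$ sequences by $e$, and let $P_{(e)}$ be the subclass distribution of sequence $e$. Let $P_{(e)}+\xi_e$ and $P_{(e)}+\xi_e'$ be the types of two disjoint blocks of length $N'=\lfloor N/2\rfloor$ in that sequence. Define
$$\hat G(f)=\frac1{2R}\sum_e(P_{(e)}f+\xi_ef)(P_{(e)}f+\xi'_ef),\qquad G(f)=\frac1{2R}\sum_e(P_{(e)}f)^2.$$
Put $\zeta=v/4096$. We claim that, except with probability $Ce^{-cM\eta^2}$,
$$|\hat G(f)-G(f)|\le\tfrac12G(f)+\zeta\delta^2\quad\text{for all }f\in[-1,1]^{\mathcal X}.\tag{A6}$$

Group the terms linear in $\xi,\xi'$ by subclass. Their total is at most $\frac12G(f)+\frac12\max\|\bar\xi\|_1^2$ in absolute value, where $\bar\xi$ ranges over the subclass averages of $\xi_e+\xi'_e$. Each average involves at least $cT$ letters. So $\|\bar\xi\|_1^2\le\zeta\delta^2$ except with probability $2^ke^{-cT\delta^2}$.

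The remaining term is a bilinear form, so it suffices to bound it at pairs of sign functions $f,f'$. The variables $\xi_ef$ and $\xi'_ef'$ are independent and sub-Gaussian with variance parameter $1/N'$. Hence, for $|\alpha|\le N'/2$,
$$\mathbb Ee^{\alpha(\xi_ef)(\xi'_ef')}\le(1-\alpha^2/N'^2)^{-1/2}\le e^{\alpha^2/N'^2}.$$
By Chernoff's bound and a union bound, the form is at most $\zeta\delta^2/2$ in absolute value, except with probability $4^ke^{-cM\eta^2}$. Since $T\delta^2\ge M\eta^2\ge C_1k$, a large $C_1$ gives (A6).

Choose a nonzero subspace $V\subset\mathbb R^{\mathcal X}$ of dimension at most $2s$ such that $\hat G(f)\le\zeta\delta^2$ for all $f\in[-1,1]^{\mathcal X}$ orthogonal to $V$. If there is none, output the empty list. Under (A6), the span of the true subclasses qualifies, and for any qualifying $V$ these functions satisfy $G(f)\le4\zeta\delta^2$. Each subclass $P$ has weight at least $v/4$ in $G$. By duality,
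$$\min_{g\in V}\|P-g\|_1=\max\{Pf:\ f\perp V,\ \|f\|_\infty\le1\}\le4\delta\sqrt{\zeta/v}=\delta/16.$$

Take a $1/2$-net of the unit $\ell_1$ sphere of $V$ with $r\le5^{2s}$ points, and let $f_1,\dots,f_r$ be their sign vectors. Then $\max_lgf_l\ge\|g\|_1/2$ for $g\in V$. For a separated pair and all $i,j$, it follows that
$$\max_l\,(P_1^i-P_2^j)f_l\ge\frac{7\delta}{16}-\frac\delta8\ge\frac\delta4.\tag{A7}$$

The list consists of the functions $u=\frac12+\frac1{2r}\sum_lb_lf_l$ with $b_l\in\{0,1/s,\dots,1\}$. Fix $j$ and choose the $b_l$ independently and uniformly. For each $i$, vary the coefficient of a maximizer in (A7) while fixing the others. The $s+1$ resulting values of $(P_1^i-P_2^j)u$ are spaced at least $\delta/(8rs)$ apart. Hence
$$\Pr\big\{|(P_1^i-P_2^j)u|<\delta/(16rs)\big\}\le\frac1{s+1}.$$
By a union bound over $i$, some listed $u$ works for all $i$, with $c_1=(16s\cdot5^{2s})^{-1}$. ∎

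## Appendix C

**Proof of Lemma 4.** We first record a moment comparison of the kind used in [14,16]. Let $\nu,\nu'$ be distributions on $[-1,1]$ with at most $s$ atoms each. Suppose that $\nu$ has an atom $x_0$ of mass at least $v/2$ at distance at least $\varepsilon\le1$ from all atoms of $\nu'$. Then
$$\max_{1\le j\le2s-1}\Big|\int x^j\,d(\nu-\nu')\Big|\ge\frac v2\Big(\frac\varepsilon2\Big)^{2s-1}.\tag{A8}$$

To see this, let $\pi(x)=\prod_z(x-z)^2$, where $z$ ranges over the atoms of $\nu'$. If there are exactly $s$ of them, one of the $s+1$ open intervals into which they cut the line contains no atom of $\nu$. In that case, divide $\pi$ by $x-z$ for each finite endpoint $z$ of this interval. The resulting polynomial has degree at most $2s-1$, vanishes on the atoms of $\nu'$, and does not change sign on the atoms of $\nu$. Also $|\pi(x_0)|\ge\varepsilon^{2s-1}$, and the absolute values of its coefficients sum to at most $2^{2s-1}$. This proves (A8).

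Put $p_i=P_1^iu$, and let $\hat q$ be the mean of $u$ over the test sequence. Except with probability $2e^{-cn\delta^2}$, we have $|\hat q-Qu|\le c_1\delta/(8\sqrt{A_1})$. Condition on such a value of $\hat q$.

Replace each training letter $x$ by an independent bit with mean $u(x)$. Cut each sequence into $2s-1$ blocks of length $L=\lfloor N/(2s-1)\rfloor\ge1$. Let $\varphi(z)$ be $\sqrt L(z-\hat q)/4$ clipped to $[-1,1]$, and let $g(p)=\mathbb E\varphi(\mathrm{Bin}(L,p)/L)$. With $Y\sim\mathrm{Bin}(L-1,p)$,
$$g'(p)=L\,\mathbb E\big[\varphi((Y+1)/L)-\varphi(Y/L)\big]\in[0,\sqrt L/4].$$
If $|p-\hat q|\le1/\sqrt L$, Chebyshev's inequality shows that neither value is clipped with probability at least $3/4$. So $g'(p)\ge\sqrt L/8$ there. Consequently,
$$\tfrac18\min\{1,\sqrt L|p-\hat q|\}\le|g(p)-g(\hat q)|\le\tfrac14\sqrt L|p-\hat q|.\tag{A9}$$

Let $\nu_0$ be the empirical distribution of $g(p_i)$ over the $R$ sequences, and put $\varepsilon=\frac1{32}\min\{1,c_1\delta\sqrt L\}\ge c\sqrt\eta$. We use (A9) and $L\delta^2<A_1$. When the rule must accept, $\nu_0$ has an atom of mass at least $v/2$ within $\varepsilon$ of $g(\hat q)$. When it must reject, all atoms of $\nu_0$ are at distance at least $2\varepsilon$ from $g(\hat q)$.

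For $j\le2s-1$, multiply the values of $\varphi$ at the first $j$ block means of each sequence, and average over the sequences. This is an average of independent variables in $[-1,1]$, with expectation $\int x^jd\nu_0$. By Hoeffding's inequality, all these estimates have error at most $\varepsilon'=\frac v6(\varepsilon/2)^{2s-1}$, except with probability $Ce^{-cM\eta^{2s-1}}$.

Accept if and only if some distribution on $[-1,1]$ with at most $s$ atoms matches the estimates within $\varepsilon'$ and has an atom of mass at least $v/2$ within $\varepsilon$ of $g(\hat q)$. When the rule must accept, $\nu_0$ qualifies. When it must reject, (A8) shows that no distribution qualifies. ∎

## Appendix D

**Proof of Lemma 6.** Put $W=k_1/(16m)$. If $W\ge16$, declare each cell *heavy* independently with probability $1/W$, and *light* otherwise. If $W<16$, let all cells be light. A heavy cell has $b_x=W$ and $\sigma_x=0$. A light cell has $b_x=1$ and an independent uniform sign $\sigma_x$. Let $\Omega=\sum_xb_x\ge k_1$ and $\omega(x)=b_x/\Omega$.

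Given these variables, draw i.i.d. cells $X_1,X_2,\dots$ from $\omega$ and an independent $L\sim\mathrm{Poisson}(\Omega/W)$. Let
$$\mathcal E=\{L\ge m,\ \Omega\le8k_1\}.$$
Since $\Omega/W\ge16m$ and $\mathbb E\Omega\le2k_1$, the inequalities of Chebyshev and Markov give $\Pr(\mathcal E)\ge1/2$. The prior of the lemma is the law of $(\omega,\sigma)$ given $\mathcal E$. On $\mathcal E$, at most $k_1/2$ cells are heavy, so the light cells have total probability at least $1/16$. This proves (i).

For (ii), we first work without conditioning on $\mathcal E$. Let $\mathcal C=(L,X_1,\dots,X_L)$, and let $J_x$ count the cell $x$ in $\mathcal C$. The likelihood of $\mathcal C$ is
$$\frac1{L!}\prod_xe^{-b_x/W}(b_x/W)^{J_x}.$$
Hence the pairs $(b_x,\sigma_x)$ are independent given $\mathcal C$. Let $\pi_x$ be the posterior probability that $x$ is light. Bayes' rule gives
$$\pi_x\le\kappa^{J_x-1}\quad\text{when }J_x\ge2,\tag{A10}$$
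where $\kappa=e/W$ if $W\ge16$, and $\kappa=1$ otherwise. In both cases, (1) gives $\kappa/k_1\le C/K$.

For $B\subset[m]$, write $z_B=\prod_{e\in B}z_e$ and $\sigma_B=\prod_{e\in B}\sigma_{X_e}$. On $\{L\ge m\}$, let $f$ be the density of $\mathbf Y$ given $\mathcal C$ with respect to uniform signs. Parseval's identity gives
$$\|f\|_2^2=\sum_{B\subset[m]}(16\delta)^{2|B|}(\mathbb Ez_B)^2\,\mathbb E[\sigma_B|\mathcal C]^2.$$

The conditional mean of $\sigma_B$ vanishes unless every cell occurs an even number of times in $B$. In that case $|B|=2r$ for some $r$, and the mean is the product of $\pi_x$ over the cells that occur. We bound its two copies differently. One is at most $\kappa^r$ by (A10). The other is the posterior probability that all these cells are light.

If all multiplicities are even and all these cells are light, then $B$ can be divided into pairs, each lying in one light cell. Given the weights $b_x$, a specified pairing has this property with probability at most $k_1^{-r}$. Therefore
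$$\mathbb E\big[\mathbf 1\{L\ge m\}\,\mathbb E[\sigma_B|\mathcal C]^2\big]\le\frac{(2r)!}{2^rr!}\Big(\frac\kappa{k_1}\Big)^r.$$
Expanding $\mathbb E\langle\mathbf z,\mathbf z'\rangle^{2r}$ as a sum of squares shows that it is at least $(2r)!\sum_{|B|=2r}(\mathbb Ez_B)^2$. Summing over $r$, we obtain
$$\mathbb E\big[\mathbf 1\{L\ge m\}\|f\|_2^2\big]\le\mathbb E\exp\Big(\frac{(16\delta)^4\kappa}{2k_1}\langle\mathbf z,\mathbf z'\rangle^2\Big)=:\Phi.$$

Let $\mathbb U$ be the product of the law of $\mathcal C$ and the uniform law on $\{\pm1\}^m$. Given $\mathcal E$, the law of $(\mathcal C,\mathbf Y)$ has density at most $2f\,\mathbf 1\{L\ge m\}$ with respect to $\mathbb U$. By Jensen's inequality, its divergence from $\mathbb U$ is at most $\log(4\Phi)$. By the chain rule, this divergence is at least
$$m\log2-H(\mathbf Y|\mathcal C)\ge m\log2-H(\mathbf Y|\mathbf X),$$
where the entropies are computed given $\mathcal E$. Finally, given $(b,\sigma,\mathbf z)$, the event $\mathcal E$ is independent of the first $m$ letters. These letters therefore have the law specified in (ii). ∎
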